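# Near-Optimal Private Sparse Covariance Estimation with Sketched Spectral Refinement

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $(\varepsilon,\delta)$-differentially private estimation of a $d\times d$ covariance matrix with at most $k$ nonzero entries per row, from $\sigma$-sub-Gaussian samples and to operator-norm error $\alpha\sigma^2$. We give a polynomial-time mechanism that uses $\widetilde O(\min\{k^2,d\}/\alpha^2+k\sqrt d/(\alpha\varepsilon))$ samples. The previous bound (Zhang, 2026) has $k^2$ in place of $\min\{k^2,d\}$. We also prove a lower bound that matches up to logarithms for every $1\le k\le d$, provided $\delta\log^2(1/\delta)\le\varepsilon\min\{1,1/(\alpha\sqrt d)\}$. For rows in a weak $\ell_q$ ball of effective sparsity at most $\sqrt d$, we again obtain matching bounds, and the privacy cost changes form at $q=2/3$.

The main tool is a procedure that learns a matrix with small absolute row sums from few noisy matrix–vector products. It recovers the joint spectral effect of entries that are individually below the sampling noise.

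## 1 Introduction

Sparsity makes covariance estimation possible in high dimension. If every row of the covariance has at most $k$ nonzero entries, thresholding the empirical covariance reaches operator-norm error $\alpha\sigma^2$ with $\widetilde O(k^2/\alpha^2)$ samples (Bickel and Levina, 2008; Cai and Zhou, 2012). Once $k$ exceeds $\sqrt d$ it is better not to threshold, because the empirical covariance itself needs only $O(d/\alpha^2)$ samples.

Under differential privacy this switch is expensive. Releasing the full empirical covariance with Gaussian noise takes $\widetilde O(d/\alpha^2+d^{3/2}/(\alpha\varepsilon))$ samples (Dwork et al., 2014), which is optimal without sparsity (Narayanan, 2024). Existing sparse mechanisms pay less for privacy, but they inherit the statistical cost of thresholding.

We seek an $(\varepsilon,\delta)$-differentially private estimator with
$$\Pr\big(\|\widehat\Sigma-\Sigma\|_{\rm op}\le\alpha\sigma^2\big)\ge1-\beta. \tag{1}$$
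Kumar et al. (2026) achieve (1) with $\widetilde O(k^2/\alpha^2+k^{3/2}\sqrt d/(\alpha\varepsilon))$ samples. Zhang (2026) reduces this to $\widetilde O(k^2/\alpha^2+k\sqrt d/(\alpha\varepsilon))$. That rate matches the lower bound of Kumar et al. in a range requiring $\log(d/\alpha)\lesssim k\lesssim d^{1/2-\Omega(1)}$ and $\delta\lesssim\varepsilon^2/d^2$. For larger $k$, one has had to choose between the statistical cost $k^2/\alpha^2$ and the privacy cost $d^{3/2}/(\alpha\varepsilon)$. *Can one mechanism avoid both?*

**Our contribution.** We show that it can. Theorem 1 achieves (1) in polynomial time with
$$\widetilde O\!\left(\frac{\min\{k^2,d\}}{\alpha^2}+\frac{k\sqrt d}{\alpha\varepsilon}\right) \tag{2}$$
samples, under the same assumptions as Zhang (2026). For constant $\alpha$ and $\varepsilon$, the best earlier bound in the range $k\ge\sqrt d$ is $\min\{k^2,d^{3/2}\}$, and ours is $k\sqrt d$. At $k=d^{3/4}$ the sample size drops from $d^{3/2}$ to $d^{5/4}$.

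Two further results address questions left open by Zhang (2026).

- Theorem 2 shows that (2) is optimal up to logarithms for all $k$, and for $\delta$ up to about $\varepsilon\min\{1,1/(\alpha\sqrt d)\}$. The threshold $\varepsilon/(\alpha\sqrt d)$ cannot be raised in general.
- Theorem 3 determines the sample complexity, up to logarithms, for approximately sparse matrices of effective sparsity at most $\sqrt d$.

**Technical ingredients.** The error left by thresholding can have large operator norm. However, its absolute row sums are at most $s=\widetilde O(k/\sqrt n)$, taking $\sigma=1$. We show that such a residual can be learned at privacy cost $\widetilde O((1+s/\alpha)\,d/(\alpha\varepsilon))$. When $n\ge d/\alpha^2$ and $k\ge\sqrt d$, this is $\widetilde O(k\sqrt d/(\alpha\varepsilon))$. The mechanism has three components.

(i) **A sparse initial estimate.** We release a thresholded covariance by measuring each entry at a random precision. The idea of combining a random multiscale allocation with matrix Bernstein is due to Zhang (2026). Our version needs no selection step, but its rate is not new.

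(ii) **Sketched spectral refinement.** We reduce a Schatten norm of the residual by Frank–Wolfe steps. Each gradient is estimated from two noisy power iterations on $\widetilde O(1+s^2/\alpha^2)$ vectors. The estimate needs to be accurate only against matrices with small row sums, which is why so few vectors suffice.

(iii) **Truncation and coupling.** Truncating each record's contribution to a product gives privacy on all inputs. Privacy in turn prevents the adaptive queries from aligning with any record, so with high probability nothing is truncated.

**Related work.** Private thresholding was studied by Wang and Xu (2021). Lower bounds for dense covariances appear in Narayanan (2024) and Portella and Harvey (2024), and for spiked covariances in Cai, Xia and Zha (2024). Appendix A gives the sources of the techniques we use.

## 2 Preliminaries

**Sparse covariance matrix.** The dataset $D=(X_1,\dots,X_n)$ consists of i.i.d. mean-zero vectors in $\mathbb R^d$ with $\mathbb E e^{u^\top X}\le e^{\sigma^2\|u\|^2/2}$ for all $u$. The scale $\sigma$ is known, so we rescale to $\sigma=1$. A symmetric matrix is *$k$-sparse* if each row has at most $k$ nonzero entries. We assume that $\Sigma=\mathbb EXX^\top$ is $k$-sparse with unknown support.

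**Definition 1 (Differential privacy).** Random variables $U,U'$ are *$(\varepsilon,\delta)$-close* if $\Pr(U\in E)\le e^\varepsilon\Pr(U'\in E)+\delta$ for all events $E$, and likewise with $U,U'$ exchanged. A mechanism is $(\varepsilon,\delta)$-differentially private (DP) if its outputs are $(\varepsilon,\delta)$-close on all $D\sim D'$, meaning all datasets in $(\mathbb R^d)^n$ that differ in one record.

Closeness parameters add under adaptive composition (Dwork and Roth, 2014). This holds for each pair $D,D'$ separately.

**Private estimation objective.** We minimize $n$ over $(\varepsilon,\delta)$-DP mechanisms satisfying (1) for every distribution in the model. We assume $d\ge2$, $1\le k\le d$, $0<\alpha\le1/4$, $0<\varepsilon\le1$ and $0<\beta,\delta\le1/10$.

**Additional notations.** Let $\mathbb S^d$ be the space of symmetric matrices. For $Q\in\mathbb S^d$, put $\|Q\|_{\max}=\max_{ij}|Q_{ij}|$ and $\|Q\|_{\rm row}=\max_i\sum_j|Q_{ij}|$, so that $\|Q\|_{\rm op}\le\|Q\|_{\rm row}$.

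Let $g_k(Q)$ be the maximum over rows of the $(k+1)$-st largest absolute entry, with $g_d=0$. The function $g_k$ is 1-Lipschitz in $\|\cdot\|_{\max}$. The map $\mathrm{Clip}_z$ truncates each coordinate to $[-z,z]$, and $\Pi_r$ projects onto the Frobenius ball of radius $r$. The letters $C,c$ denote universal positive constants. Set
$$H=\log\frac d\beta,\qquad \Gamma=\log\frac{nd}{\alpha\beta\delta},\qquad \delta_0=e^{-10\Gamma},\qquad\bar\delta=\delta\log^2\frac1\delta .$$
A probability is *negligible* if it is $O(nd^2\Gamma^4\delta_0)$. Once $n$ exceeds a constant, a bounded number of negligible probabilities sum to less than $\min\{\beta,\delta\}/2$.

**Fact 1** (Vershynin, 2018; Tropp, 2012).

(a) For $u\le m$, the average of $m$ independent centered variables of sub-exponential norm at most $K$ has absolute value at most $CK\sqrt{u/m}$, except with probability $2e^{-u}$. A product of sub-Gaussian variables of scales $x,y$ has sub-exponential norm $O(xy)$.

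(b) If $n\ge d+u$, then $\|\frac1n\sum_aX_aX_a^\top-\Sigma\|_{\rm op}\le C\sqrt{(d+u)/n}$, except with probability $2e^{-u}$.

(c) Let $W_i\in\mathbb S^d$ be independent and centered, with $\|W_i\|_{\rm op}\le b$ and $\|\sum_i\mathbb EW_i^2\|_{\rm op}\le v$. Then $\|\sum_iW_i\|_{\rm op}\le C(\sqrt{vu}+bu)$, except with probability $2de^{-u}$.

**Fact 2** (Bun and Steinke, 2016). Fix $D,D'$. Suppose the $i$-th of a sequence of adaptive vector queries differs on $D,D'$ by at most $\Delta_i$ in Euclidean norm, and is answered with $\mathcal N(0,\nu_i^2I)$ noise. If $\sum_i\Delta_i^2/\nu_i^2\le\mu^2$, the answers are $(\mu^2/2+\mu\sqrt{2\log(1/\delta_0)},\delta_0)$-close. In particular, for $\varepsilon'\le1$ they are $(\varepsilon',\delta_0)$-close when $\mu^2\le\varepsilon'^2/(25\Gamma)$.

## 3 The sketched refinement mechanism

Like the mechanisms of Kumar et al. (2026) and Zhang (2026), ours first releases a sparse matrix. When $k$ is large, it then returns to the data and computes a correction, which may be dense.

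**Pre-process: clipping and thresholding.** Let $R=\sqrt{20\Gamma}$, $Y_a=\mathrm{Clip}_R(X_a)$ and $S=\frac1n\sum_aY_aY_a^\top$. Replacing a record changes each entry of $S$ by at most $\Delta=2R^2/n$. Define
$$T(Q)_{ij}=\operatorname{sign}(Q_{ij})\,\big(|Q_{ij}|-g_k(Q)\big)_+,\qquad B=T(S).$$
The matrix $T(Q)$ is $k$-sparse for every $Q\in\mathbb S^d$. Moreover,
$$\|T(Q)-T(Q')\|_{\max}\le2\|Q-Q'\|_{\max},\qquad T(\Sigma)=\Sigma. \tag{3}$$

**Algorithm 1 (Private covariance estimation).** Let $\lambda=\alpha/64$ and $s=4C_0k\sqrt{H/n}$, with $C_0$ as in Section 4.1.

1. Compute $\widehat B=\mathrm{Release}(B,k)$.
2. If $k^2H\le d+H$, return $\widehat\Sigma=\widehat B$.
3. Otherwise return $\widehat\Sigma=\widehat B+\mathrm{Refine}(s,\lambda)$, using the oracle (4) below.

**Stage I: Sparse release.** The procedure $\mathrm{Release}(B,k)$ uses $L=\lceil\log_4k\rceil$, $\tau=120\Delta\Gamma\sqrt{kd}/\varepsilon$ and $\tau_\ell=2^{-\ell}\tau$. For each position $e=(i,j)$ with $i\le j$, it draws a level $N_e\in\{0,\dots,L\}$ with $\Pr(N_e\ge\ell)=4^{-\ell}$. It also draws standard Gaussians $\xi_{e,0},\dots,\xi_{e,L}$. All draws are independent. Put
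$$y_{e,\ell}=B_e+\tau_\ell\xi_{e,\ell},\qquad z_{e,\ell}=y_{e,\ell}\mathbf 1\{|y_{e,\ell}|>R\tau_\ell\}.$$
The output is the symmetric matrix with entries
$$\widehat B_e=z_{e,0}+\sum_{\ell=1}^{N_e}4^\ell(z_{e,\ell}-z_{e,\ell-1}).$$

**Stage II: Spectral refinement.** An *exact oracle* for $M\in\mathbb S^d$ answers a call $(V,\nu)$ with $\mathcal O(V,\nu)=MV+\nu G$. Here $G$ is a fresh matrix of independent standard Gaussians.

**Algorithm 2 ($\mathrm{Refine}(s,\lambda)$).** Let $p=2\lceil\log_2d\rceil$, $\eta=1/(72p)$ and $m=\lceil C_1\Gamma(1+s^2/\lambda^2)\rceil$, where $C_1$ is a large constant. Start with $A=0$ and $w=s+16\lambda$. While $w\ge16\lambda$, do the following.

1. Draw a standard Gaussian matrix $V_0=V_0'\in\mathbb R^{d\times m}$.
2. For $j=1,\dots,p/2$, set $V_j=\big(\mathcal O(V_{j-1},w/\sqrt p)-AV_{j-1}\big)/w$. Compute $V_1',\dots,V'_{p/2-1}$ from $V_0'$ in the same way, with separate calls.
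3. Set $W=V_{p/2}(V'_{p/2-1})^\top/m$.
4. Find $P$ maximizing $\langle W,P\rangle$, to additive error $dw/4$, over
$$\mathcal F=\{P\in\mathbb S^d:\ \|P\|_{\rm row}\le s,\ \|P-A\|_{\rm op}\le3w\}.$$
5. Update $A\leftarrow(1-\eta)A+\eta P$ and $w\leftarrow(1-\eta/2)w$.

When the loop ends, return $A$.

Step 4 is a semidefinite program, and it is feasible because $A\in\mathcal F$. The schedule of $w$ is public. In our applications $\log(1+s/\lambda)=O(\Gamma)$, so there are $O(\Gamma^2)$ rounds and $O(\Gamma^3)$ calls.

Algorithm 1 uses a truncated version of the exact oracle for $S-\widehat B$:
$$\mathcal O(V,\nu)=\frac1n\sum_{a=1}^n\Pi_r(Y_aY_a^\top V)-\widehat BV+\nu G,\qquad r=9Rd\sqrt{\Gamma m}. \tag{4}$$

## 4 Analysis of Approximation Error and Privacy

**Theorem 1 (Privacy and accuracy).** There is a universal constant $C_\star$ with the following property. If
$$n\ge C_\star\left[\frac{\min\{k^2H,\ d+H\}}{\alpha^2}+\frac{k\sqrt d}{\alpha\varepsilon}\,\Gamma^4\right], \tag{5}$$
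then Algorithm 1 is $(\varepsilon,\delta)$-DP on all inputs, runs in polynomial time, and satisfies (1) under the model of Section 2.

We prove the theorem here, deferring the supporting lemmas to Appendices B and C. The constant $C_\star$ is chosen after all other constants.

### 4.1 Bound of Approximation Error

Let $\mathcal E_{\rm cov}$ be the event that no coordinate is clipped, that $\|S-\Sigma\|_{\max}\le C_0\sqrt{H/n}$, and, if Stage II is run, that $\|S-\Sigma\|_{\rm op}\le\lambda/2$. Clipping occurs with probability at most $2nd\delta_0$. Fact 1(a,b) and (5) therefore give $\Pr(\mathcal E_{\rm cov})\ge1-\beta/2$ for a universal $C_0$.

**Error after Stage I.** The matrix $\Sigma-B$ is $2k$-sparse. On $\mathcal E_{\rm cov}$, (3) thus gives $\|\Sigma-B\|_{\rm row}\le s$. By Lemma 1 and (5), $\|\widehat B-B\|_{\rm op}\le\lambda/2$ except with negligible probability. If $k^2H\le d+H$, then (5) gives $s\le\alpha/2$, and (1) follows. Assume from now on that Stage II is run.

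**The ideal refinement.** Decompose
$$S-\widehat B=\underbrace{\Sigma-B}_{\text{row norm}\ \le\ s}+\underbrace{(S-\Sigma)+(B-\widehat B)}_{\text{operator norm}\ \le\ \lambda}.$$
Consider an ideal run of Algorithm 2 that uses the exact oracle for $S-\widehat B$ and the same Gaussians as the real run. Apply Lemma 2 conditionally on $D$ and $\widehat B$. Except with negligible probability, all ideal queries satisfy $\|V\|_F^2\le2md$, and the ideal output satisfies $\|S-\widehat B-A^{\rm id}\|_{\rm op}\le32\lambda$.

**Truncation discrepancy.** Section 4.2 shows that the real transcript is $(\varepsilon,3\delta_0)$-DP. Apply Lemma 3 and take a union bound over records. Except with negligible probability, every real query then satisfies $\|V^\top X_a\|^2\le40\Gamma\|V\|_F^2$ for all $a$.

Suppose these events hold and the two runs agree before some call. They then make the same query $V$, and
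$$\|Y_aY_a^\top V\|_F^2\le R^2d\cdot40\Gamma\cdot2md\le r^2 .$$
No term of (4) is truncated, so the runs also agree after the call. By induction, the real output is $A^{\rm id}$.

**Combining the bounds.** With probability at least $1-\beta$,
$$\|\widehat\Sigma-\Sigma\|_{\rm op}\le\|\widehat B+A^{\rm id}-S\|_{\rm op}+\|S-\Sigma\|_{\rm op}\le33\lambda<\alpha .$$

### 4.2 The differential privacy guarantee

Fix $D\sim D'$. Both thresholded matrices are $k$-sparse, and by (3) they differ entrywise by at most $2\Delta$. Lemma 4 shows that $\widehat B$ is $(\varepsilon/2,2\delta_0)$-DP.

For fixed $\widehat B$, Stage II reads the data only through (4), whose mean has sensitivity $2r/n$ for every $V$. Lemma 5 shows that these calls are jointly $(\varepsilon/2,\delta_0)$-DP.

The transcript consisting of $\widehat B$, the matrices $V_0$ and the oracle answers is therefore $(\varepsilon,3\delta_0)$-DP. The output is a function of this transcript, and $3\delta_0\le\delta$. The running time is polynomial because $m=O(\Gamma^2d)$ by Lemma 5. This proves Theorem 1. ∎

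### 4.3 Optimality and approximate sparsity

**Theorem 2 (Lower bound).** There are universal $c,\alpha_0>0$ such that the following holds for all $1\le k\le d$, $\alpha\le\alpha_0$ and $\bar\delta\le\varepsilon$. Every $(\varepsilon,\delta)$-DP mechanism satisfying (1) for all centered Gaussians with $k$-sparse covariance $\Sigma\preceq I$ needs
$$n\ge c\left[\frac{k^2}{\alpha^2}\log\Big(1+\frac d{k^2}\Big)+\min\Big\{\frac{k\sqrt d}{\alpha\varepsilon},\ \frac{k}{\alpha^2\bar\delta}\Big\}\right].$$

The proof is in Appendix D. Since $k^2\log(1+d/k^2)\ge(\log2)\min\{k^2,d\}$, the rate (2) is optimal up to logarithms whenever $\alpha\le\alpha_0$ and
$$\bar\delta\le\varepsilon\min\{1,\ 1/(\alpha\sqrt d)\}. \tag{6}$$

Some condition of this kind is necessary. Without privacy, $n_0=O(\min\{k^2H,d+H\}/\alpha^2)$ samples suffice. Running a non-private estimator on $n_0$ uniformly chosen records is $(0,n_0/n)$-DP, so $\lceil n_0/\delta\rceil$ samples always suffice. For $k=O(1)$ and for $k=\Theta(d)$, this is $\widetilde O(k/(\alpha^2\delta))$. In those two cases Theorem 2 is tight up to logarithms throughout its range of $\delta$.

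Now fix $q\in(0,1)$. Call $\Sigma$ *$(k,q)$-sparse* if, for every $t>0$, each row has at most $kt^{-q}$ entries of magnitude at least $t$. This is the weak $\ell_q$ condition of Cai and Zhou (2012). Define two effective sparsities,
$$k_1=(k\alpha^{-q})^{1/(1-q)},\qquad k_2=(k\alpha^{-q})^{2/(2-q)},\qquad 1\le k_2\le k_1 .$$

**Theorem 3 (Approximate sparsity).** Suppose $k_1\le\sqrt d$, and let
$$n_\star=\frac{k_1^2}{\alpha^2}+\frac{(k_2+\sqrt{k_1})\sqrt d}{\alpha\varepsilon}.$$
If $n\ge C_q\Gamma^{C}n_\star$, a polynomial-time $(\varepsilon,\delta)$-DP mechanism satisfies (1) for all mean-zero 1-sub-Gaussian distributions with $(k,q)$-sparse covariance. Conversely, if $\alpha\le\alpha_0$ and (6) holds, every $(\varepsilon,\delta)$-DP mechanism with this accuracy needs $n\ge c_qn_\star$. The constants $C_q,c_q>0$ depend only on $q$.

The proof is in Appendix E. Treating $\Sigma$ as $k_1$-sparse would give the polynomially larger privacy term $k_1\sqrt d/(\alpha\varepsilon)$. The true term is governed by $k_2$ for $q\le2/3$ and by $\sqrt{k_1}$ for $q\ge2/3$.

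## 5 Discussion

Under (6), Theorems 1 and 2 determine the private sample complexity up to logarithms at every sparsity level. The improvement comes from estimating the sub-threshold entries jointly, through their action on a small number of vectors.

Three questions remain. First, we have not optimized the factor $\Gamma^4$ in (5). Second, when (6) fails and $1\ll k\ll d$, the bounds $k/(\alpha^2\delta)$ and $\min\{k^2,d\}/(\alpha^2\delta)$ do not meet. Third, Theorem 3 does not cover $k_1>\sqrt d$.

**AI use statement.** The results and text of this paper were produced by an AI system.

## A Additional Related Works

**Sparse release.** Stage I implements the allocation of Zhang (2026) as a randomized telescoping sum in the style of Rhee and Glynn (2015). Thresholding relative to the $(k+1)$-st largest value appears in private selection (Durfee and Rogers, 2019).

**Learning from matrix–vector products.** Stage II combines the noisy power method (Hardt and Price, 2014), Gaussian sketches of matrix potentials (Arora and Kale, 2007), and Frank–Wolfe steps in shrinking neighborhoods (Garber and Hazan, 2016). Jambulapati et al. (2023) recover structured matrices spectrally from products, and Amsel et al. (2025) study the query complexity of Frobenius-norm approximation. Lemma 3 is an instance of the principle that privacy implies generalization (Dwork et al., 2015).

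**Lower bounds and stability tests.** Lemma 6 uses the construction of Cai and Zhou (2012), with a calculation that remains valid for $k\ge\sqrt d$. Lemma 7 is a score attack (Cai, Wang and Zhang, 2023). Its treatment of large $\delta$ uses a pathwise martingale inequality of the kind studied by Rakhlin and Sridharan (2017). Appendix E uses propose–test–release (Dwork and Lei, 2009), with an outlier count similar to that of Brown, Hopkins and Smith (2023).

## B Supporting lemmas for the approximation error

**Lemma 1 (Accuracy of the sparse release).** For every $k$-sparse $B$, except with negligible probability,
$$\|\mathrm{Release}(B,k)-B\|_{\rm op}\le C\,\Gamma^{7/2}k\sqrt d/(n\varepsilon).$$

*Proof.* We have $k\le4^L<4k$ and $\mathbb E4^{N_e}\le L+1\le\Gamma$. Except with negligible probability, all $|\xi_{e,\ell}|\le R$. Condition on such values of $\xi$. Then $z_{e,\ell}=0$ wherever $B_e=0$, and $|z_{e,\ell}-B_e|\le2R\tau_\ell$ everywhere.

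The conditional mean of $\widehat B_e$ telescopes to $z_{e,L}$. The bias is therefore $k$-sparse, with operator norm at most $2kR\tau_L\le2R\tau\sqrt k$.

Since $|z_{e,\ell}-z_{e,\ell-1}|\le6R\tau_\ell$, we have $|\widehat B_e-z_{e,0}|\le12R\tau2^{N_e}$. So the centered entries have variance $O(R^2\tau^2\Gamma)$ and magnitude $O(R\tau\sqrt k)$. They are independent and vanish off the support of $B$. The variance matrix in Fact 1(c) is thus diagonal, with entries $O(kR^2\tau^2\Gamma)$. Taking $u=10\Gamma$ bounds the fluctuation by $O(R\tau\Gamma\sqrt k)$. Substituting $R$ and $\tau$ gives the claim. ∎

**Lemma 2 (Refinement).** Let $M=Q+E$, where $Q,E\in\mathbb S^d$, $\|Q\|_{\rm row}\le s$ and $\|E\|_{\rm op}\le\lambda$. Run Algorithm 2 with an exact oracle for $M$. Except with probability $O(d^2\delta_0)$ per round, every query satisfies $\|V\|_F^2\le2md$, and the output satisfies $\|M-A\|_{\rm op}\le32\lambda$.

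*Proof.* Write $\overline{\rm tr}=\frac1d{\rm tr}$ and $\|Z\|_{(p)}=(\overline{\rm tr}\,Z^p)^{1/p}$. By the choice of $p$,
$$\|Z\|_{(p)}\le\|Z\|_{\rm op}\le2\|Z\|_{(p)}.$$
We show that $\|M-A\|_{(p)}\le w$ is an invariant. It holds initially, and at termination it gives the claimed error. Fix a round in which it holds, condition on the past, and put $Z=(M-A)/w$ and $\phi=\overline{\rm tr}\,Z^p\le1$.

*The sketch.* The recursion reads $V_j=ZV_{j-1}+p^{-1/2}G_j$. Hence the columns of $V_j$ are independent centered Gaussians with covariance
$$Z^{2j}+\frac1p\sum_{i=0}^{j-1}Z^{2i}.$$
For $2i\le p$, the power mean inequality gives $\overline{\rm tr}\,Z^{2i}\le1$. So this covariance has trace at most $3d/2$. The same holds for $V_j'$. By Fact 1(a) and $m\ge C_1\Gamma$, all these matrices have squared Frobenius norm at most $2md$, except with probability $O(p\delta_0)$.

The two chains share only $V_0$, so $\mathbb EW=Z^{p/2}Z^{p/2-1}=Z^{p-1}$. Let $x_i^2$ be the variance of an entry in row $i$ of $V_{p/2}$. Let $y_j^2$ be the variance of an entry in row $j$ of $V'_{p/2-1}$. Each $W_{ij}$ averages $m$ independent products of two Gaussians. By Fact 1(a), except with probability $2d^2\delta_0$,
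$$|(W-Z^{p-1})_{ij}|\le Cx_iy_j\sqrt{\Gamma/m}\quad\text{for all }i,j.$$
Every symmetric $P'$ with $\|P'\|_{\rm row}\le s$ satisfies
$$\sum_{ij}|P'_{ij}|x_iy_j\le\tfrac12\sum_{ij}|P'_{ij}|(x_i^2+y_j^2)\le\tfrac32sd .$$
For $C_1$ large enough, it follows that
$$\sup_{P'\in\mathcal F}|\langle W-Z^{p-1},P'\rangle|\le d\lambda/2\le dw/32. \tag{7}$$

*The step.* We have $A-Q=E-wZ$. Thus $\|Q-A\|_{\rm op}\le\lambda+2w\le3w$, and $Q\in\mathcal F$. By (7) and the choice of $P$,
$$\langle Z^{p-1},P\rangle\ge\langle Z^{p-1},Q\rangle-5dw/16.$$
Put $U=(A-P)/w$, so that $\|U\|_{\rm op}\le3$. Hölder's inequality gives $|\overline{\rm tr}(Z^{p-1}E)|\le\lambda\le w/16$. Therefore
$$\overline{\rm tr}(Z^{p-1}U)\le\frac1w\overline{\rm tr}\big(Z^{p-1}(E-wZ)\big)+\frac5{16}\le-\phi+\frac38 .$$

The new residual is $w(Z+\eta U)$. Expand $(Z+\eta U)^p$ into words in $Z$ and $U$. By Hölder's inequality for Schatten norms, a word with $j$ copies of $U$ has normalized trace at most $3^j$ in absolute value. The words with $j\ge2$ thus contribute at most
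$$\sum_{j\ge2}\binom pj(3\eta)^j\le(3p\eta)^2=\frac1{576}.$$
Hence
$$\overline{\rm tr}(Z+\eta U)^p\le\phi+\frac1{72}\Big(\frac38-\phi\Big)+\frac1{576}\le1-\frac1{144}.$$
Taking $p$-th roots gives $\|Z+\eta U\|_{(p)}\le1-1/(144p)=1-\eta/2$. This is the invariant for the next round. ∎

**Lemma 3 (Private queries do not align with a record).** Let $\mathcal T$ be a $(1,\delta')$-DP transcript, and fix $a\in\{1,\dots,n\}$. Let $U_1,\dots,U_N$ be matrices with $d$ rows, determined by $\mathcal T(D)$ and the records other than $X_a$. Then
$$\Pr\big(\exists i:\ \|U_i^\top X_a\|^2>40\Gamma\|U_i\|_F^2\big)\le4N\delta_0+\delta'.$$

*Proof.* For a unit vector $v$ and an independent standard Gaussian $g$,
$$\mathbb Ee^{(v^\top X)^2/4}=\mathbb Ee^{g\,v^\top X/\sqrt2}\le\mathbb Ee^{g^2/4}=\sqrt2.$$
For fixed $U\ne0$, the ratio $\|U^\top X\|^2/\|U\|_F^2$ is a convex combination of such squares. By Jensen's and Markov's inequalities, it exceeds $40\Gamma$ with probability at most $\sqrt2\delta_0$.

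Let $D^a$ be $D$ with $X_a$ replaced by $0$. If the $U_i$ are computed from $\mathcal T(D^a)$, they are independent of $X_a$, and the event has probability at most $\sqrt2N\delta_0$. For fixed $D$, the event is a set of transcripts. Apply Definition 1 to $D\sim D^a$, average over $D$, and use $e\sqrt2<4$. ∎

## C Supporting lemmas for the privacy guarantee

**Lemma 4 (Privacy of the sparse release).** Let $B,B'$ be $k$-sparse with $\|B-B'\|_{\max}\le2\Delta$. Then $\mathrm{Release}(B,k)$ and $\mathrm{Release}(B',k)$ are $(\varepsilon/2,2\delta_0)$-close.

*Proof.* Let $\Xi=\sum_e4^{N_e}$, summed over the at most $2kd$ positions where $B_e\ne B'_e$. The terms are independent and lie in $[0,4k]$, and $\mathbb E\Xi\le2kd\Gamma$. Since $e^x\le1+2x$ on $[0,1]$, we get $\mathbb Ee^{\Xi/(4k)}\le e^{d\Gamma}$. Hence
$$\Pr(\Xi>24kd\Gamma)\le e^{-5d\Gamma}\le\delta_0.$$
Condition on levels with $\Xi\le24kd\Gamma$. The output is a function of $(y_{e,\ell})_{\ell\le N_e}$, and
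$$\sum_e\sum_{\ell\le N_e}\frac{(B_e-B_e')^2}{\tau_\ell^2}\le\frac{6\Delta^2\Xi}{\tau^2}\le\frac{\varepsilon^2}{100\Gamma}.$$
Fact 2 gives conditional $(\varepsilon/2,\delta_0)$-closeness. The law of the levels does not depend on the data, so averaging over them proves the lemma. ∎

**Lemma 5 (Budget of Stage II).** Assume (5) and $k^2H>d+H$. Then $m=O(\Gamma^2k^2/d)$, and for each fixed $\widehat B$ the calls to (4) are jointly $(\varepsilon/2,\delta_0)$-DP.

*Proof.* Here $n\ge d/\alpha^2$, so $s^2/\lambda^2=O(k^2H/d)$. Also $k^2H/d>1$. This gives the bound on $m$, and hence $r^2=O(\Gamma^4k^2d)$.

Each round makes fewer than $p$ calls, each with $\nu^2=w^2/p$. The values of $w$ form a geometric sequence bounded below by $16\lambda$. Therefore
$$\sum_{\rm calls}\frac{(2r/n)^2}{\nu^2}\le\frac{4r^2}{n^2}\cdot\frac{p^2}{(16\lambda)^2}\cdot\frac2\eta=O\Big(\frac{\Gamma^7k^2d}{n^2\alpha^2}\Big).$$
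By (5), this is at most $\varepsilon^2/(100\Gamma)$. Apply Fact 2. ∎

## D Supporting lemmas for the lower bound

In this appendix the data are centered Gaussian with $\Sigma\preceq I$, and hence 1-sub-Gaussian. We assume $\alpha\le\alpha_0\le1/32$.

**Lemma 6 (Statistical cost).** Let $h$ be an integer with $1\le h\le d/4$. Consider covariances with at most $2h$ nonzero off-diagonal entries per row, each of magnitude at most $8\alpha/h$. Achieving (1) on this class requires $n\ge ch^2\alpha^{-2}\log(1+d/h^2)$. Achieving (1) on diagonal covariances requires $n\ge c\alpha^{-2}\log(1+d)$.

*Proof.* For the diagonal claim, apply Fano's inequality to the $d+1$ matrices $I/2$ and $I/2+3\alpha e_ie_i^\top$. They are $3\alpha$-separated, and their pairwise KL divergences are $O(\alpha^2)$.

For the first claim, let $b=\lfloor d/2\rfloor$ and $t=16\alpha/h$, so that $th\le1/2$. If $d$ is odd, append one independent coordinate to what follows. Draw $h$-subsets $I_1,\dots,I_b$ of $\{1,\dots,b\}$ uniformly, subject to each element lying in at most $2h$ of them. Draw independent uniform bits $\omega_i$, and set
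$$A_{ij}=\omega_i\mathbf 1\{j\in I_i\},\qquad \Sigma=\frac12\begin{pmatrix}I&tA\\tA^\top&I\end{pmatrix}.$$
Since $\|tA\|_{\rm op}\le\sqrt2\,th<1$, this covariance lies in the class.

Let $v$ be the indicator vector of the second block. Then $(\Sigma v)_i=8\alpha\omega_i$ for $i\le b$. When $\|\widehat\Sigma-\Sigma\|_{\rm op}\le\alpha$, rounding $\widehat\Sigma v$ recovers all but at most $b/16$ bits. So some bit $\omega_i$ is recovered with error probability at most $1/16+1/10<1/4$.

Fix values of all variables other than $(\omega_i,I_i)$ for which the conditional error is below $1/4$. The laws of the data given $\omega_i=1$ and $\omega_i=0$ then have total variation distance above $1/2$. Hence $\chi^2>1$.

We now bound $\chi^2$ from above. Let $A_0$ be $A$ with row $i$ set to zero, and let $\Omega=(I-t^2A_0^\top A_0)^{-1}$. The row sums of $t^2A_0^\top A_0$ are at most $2t^2h^2\le1/2$. By the Neumann series, $\Omega$ is entrywise nonnegative with row sums at most 2.

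For symmetric $U,U'$ of operator norm below 1, the likelihood ratios of $\mathcal N(0,I+U)$ and $\mathcal N(0,I+U')$ have inner product $\det(I-UU')^{-1/2}$ under $\mathcal N(0,I)$. Let $u$ be the indicator of $I_i$, placed in the second block. After whitening by the covariance at $\omega_i=0$, the perturbation is $U=t(e_i\tilde u^\top+\tilde ue_i^\top)$. Here $\tilde u\perp e_i$ and $\langle\tilde u,\tilde u'\rangle=u^\top\Omega u'$, and $0\le t^2u^\top\Omega u'\le2t^2h\le1/2$. The determinant equals $(1-t^2u^\top\Omega u')^2$. For independent copies $u,u'$, it follows that
$$1+\chi^2=\mathbb E(1-t^2u^\top\Omega u')^{-n}\le\mathbb E\exp(2nt^2u^\top\Omega u').$$

Fix $u'$ and put $y=\Omega u'$. Its entries lie in $[0,2]$ and sum to at most $2h$. The set $I_i$ is uniform among the $h$-subsets of the available elements, and at least $b/2$ elements are available. Maclaurin's inequality and convexity give
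$$\mathbb E_ue^{2nt^2u^\top y}\le\Big(\operatorname*{avg}_{j\ \rm available}e^{2nt^2y_j}\Big)^h\le\exp\Big(\frac{2h^2}b\big(e^{4nt^2}-1\big)\Big).$$
So $\chi^2>1$ forces $4nt^2\ge\log(1+b\log2/(2h^2))$, which gives the claim. ∎

For the next lemma, let $1\le\rho\le K\le d/2$ be integers. Let $\mathcal L:\mathbb R^{K\times\rho}\to\mathbb S^{2K}$ be linear, with
$$\|\mathcal L\Theta\|_{\rm op}=\|\Theta\|_{\rm op},\qquad\|\mathcal L\Theta\|_F^2=2\|\Theta\|_F^2.$$
Put $b=\lfloor d/(2K)\rfloor$ and $\theta=C_2\alpha/\sqrt K$, where $C_2$ is a large constant. Consider the family
$$\Sigma_\vartheta=\tfrac12\big(I+\operatorname{diag}(\mathcal L\Theta_1,\dots,\mathcal L\Theta_b,0)\big),\qquad\|\Theta_i\|_{\max}\le\theta,\quad\|\Theta_i\|_{\rm op}\le\tfrac12 .$$
The parameter $\vartheta=(\Theta_1,\dots,\Theta_b)$ has dimension $N=bK\rho\ge d\rho/4$.

**Lemma 7 (Privacy cost).** If $\bar\delta\le\varepsilon$, every $(\varepsilon,\delta)$-DP mechanism satisfying (1) on this family needs
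$$n\ge c\min\Big\{\frac{\sqrt{dK\rho}}{\alpha\varepsilon},\ \frac K{\alpha^2\bar\delta}\Big\}.$$

*Proof.* *Reduction.* Run the mechanism on a constant number of disjoint batches. Keep an output that lies within $2\alpha$ of a majority of the outputs, if there is one. This preserves privacy and multiplies $n$ by a constant. The error is at most $3\alpha$, except with an arbitrarily small constant probability $\beta_0$.

Let $\Sigma_{\hat\vartheta}$ be a member of the family nearest to this output in operator norm. On success, each block of $\hat\vartheta-\vartheta$ has operator norm at most $12\alpha$. Hence
$$\mathbb E\|\hat\vartheta-\vartheta\|^2\le(144/C_2^2+4\beta_0)N\theta^2. \tag{8}$$
In addition, $\|\hat\vartheta-\vartheta\|\le\Lambda:=2\theta\sqrt N$ always holds.

*Prior.* On the cube $\|\Theta\|_{\max}\le\theta$, define
$$\psi_0(\Theta)=\prod_{ij}\theta^{-1/2}\cos\frac{\pi\Theta_{ij}}{2\theta},\qquad\psi=\psi_0\cdot\min\{1,(2-4\|\Theta\|_{\rm op})_+\}.$$
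Under the density $\psi_0^2$, the entries are independent, centered and bounded by $\theta$. So $\mathbb E\|\Theta\|_{\rm op}\le C\theta\sqrt K$ (Vershynin, 2018, Theorem 4.4.5). For $\alpha_0$ small in terms of $C_2$, this is at most $1/8$ and $\theta\le1$. Markov's inequality then gives $\int\psi^2\ge1/2$.

Draw the blocks independently with density proportional to $\psi^2$, and call the joint density $f$. The cutoff is 4-Lipschitz, so
$$\mathbb E\|\nabla\log f\|^2=4b\,\frac{\int\|\nabla\psi\|^2}{\int\psi^2}\le16b\Big(\frac{\pi^2K\rho}{4\theta^2}+16\Big)\le\frac{300N}{\theta^2}. \tag{9}$$

Let $s_a$ be the gradient in $\vartheta$ of the log-likelihood of $X_a$, and let $Z_a=\langle\hat\vartheta-\vartheta,s_a\rangle$. The density $f$ is Lipschitz with compact support. Integration by parts therefore gives
$$\mathbb E\Big\langle\hat\vartheta-\vartheta,\ \nabla\log f+\sum_as_a\Big\rangle=N.$$
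Take $C_2$ large and $\beta_0$ small. Then (8), (9) and Cauchy–Schwarz give
$$\sum_a\mathbb EZ_a\ge N/2. \tag{10}$$

*Moderate scores.* Given $\vartheta$ and a vector $u$, we have $\langle u,s_a\rangle=\frac12(g^\top Ug-\operatorname{tr}U)$. Here $g$ is standard Gaussian, and $\|U\|_F\le2\sqrt2\|u\|$ because $\Sigma_\vartheta\succeq I/4$. This variable is centered, with sub-exponential norm $O(\|u\|)$.

Define $Z_a'$ like $Z_a$, but compute $\hat\vartheta$ with $X_a$ replaced by an independent copy. Then $\mathbb EZ_a'=0$ and $\Pr(|Z_a'|>C\Lambda x)\le2e^{-x}$. By privacy, for every set $E$,
$$|\Pr(Z_a\in E)-\Pr(Z_a'\in E)|\le2\varepsilon\Pr(Z_a'\in E)+\delta.$$
Put $z=C\Lambda\log(2/\delta)$. Integrating both tails over $[0,z]$ gives
$$\mathbb E\,\mathrm{Clip}_z(Z_a)\le\mathbb E\,\mathrm{Clip}_z(Z_a')+2\varepsilon\,\mathbb E|Z_a'|+2\delta z=O(\Lambda\varepsilon).$$
Let $\mathcal I=\{a:Z_a>z\}$. Then $\Pr(a\in\mathcal I)\le4\delta$, and
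$$\sum_a\mathbb EZ_a\le Cn\Lambda\varepsilon+\Lambda\,\mathbb E\Big\|\sum_{a\in\mathcal I}s_a\Big\|. \tag{11}$$

*Large scores.* Let $v=\sqrt{nN\bar\delta}$ and $\varphi(x)=\sqrt{v^2+\|x\|^2}$. Then $\|\nabla\varphi\|\le1$, and the Hessian of $\varphi$ has norm at most $1/v$. For every index set $J$, adding its elements in increasing order gives
$$\Big\|\sum_{a\in J}s_a\Big\|\le v+\zeta_J+\frac1{2v}\sum_{a\in J}\|s_a\|^2,\qquad\zeta_J=\sum_{a\in J}\Big\langle\nabla\varphi\Big(\sum_{a'\in J,\,a'<a}s_{a'}\Big),s_a\Big\rangle .$$
For fixed $J$, successive conditioning gives $\mathbb Ee^{\zeta_J/C}\le2^{|J|}$. Hence
$$\mathbb E\sum_J(\delta/2)^{|J|}e^{\zeta_J/C}\le(1+\delta)^n.$$
Keep only the term $J=\mathcal I$ and apply Jensen's inequality. This yields $\mathbb E\zeta_{\mathcal I}\le C(\delta n+\mathbb E|\mathcal I|\log(2/\delta))=O(n\bar\delta)$.

Each coordinate of $s_a$ is sub-exponential, so $(\mathbb E\|s_a\|^{2j})^{1/j}=O(Nj^2)$ for $j\ge1$. Hölder's inequality with $j=\log(1/\delta)$ gives $\mathbb E\|s_a\|^2\mathbf 1\{a\in\mathcal I\}=O(N\bar\delta)$. Altogether, $\mathbb E\|\sum_{a\in\mathcal I}s_a\|=O(v+n\bar\delta)$.

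Combining this with (10), (11) and $\bar\delta\le\varepsilon$ gives
$$N\le C\theta\sqrt N\big(n\varepsilon+\sqrt{nN\bar\delta}\big).$$
Therefore $n\ge c\min\{\sqrt N/(\theta\varepsilon),\ 1/(\theta^2\bar\delta)\}$, which is the claim. ∎

**Proof of Theorem 2.** For the first term, use Lemma 6 with $h=\lfloor k/4\rfloor$, or its diagonal case if $k<4$. For the second term and $k\ge2$, use Lemma 7 with $K=\rho=\lfloor k/2\rfloor$ and
$$\mathcal L\Theta=\begin{pmatrix}0&\Theta\\\Theta^\top&0\end{pmatrix}. \tag{12}$$
For $k=1$, use $K=\rho=1$ and $\mathcal L\Theta=\Theta I_2$. All these families are $k$-sparse. ∎

## E Proof of Theorem 3

In this appendix, constants may depend on $q$, and $\widetilde O$ hides powers of $\Gamma$.

**Lower bound.** Suppose $\Sigma\preceq I$ has at most $h'$ nonzero off-diagonal entries per row, each of magnitude at most $t$. Then $\Sigma$ is $(k,q)$-sparse whenever $(h'+1)t^q\le k$. For small $c_q$, the class therefore contains three families:

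- the family of Lemma 6 with $h=\lfloor c_qk_1\rfloor$;
- the family (12) with $K=\rho=\lfloor c_qk_2\rfloor$, whose off-diagonal entries are $O(\alpha/\sqrt K)$;
- the family with $K=\lfloor c_qk_1\rfloor$ and $\rho=1$, obtained by putting $\Theta\mathbf 1^\top/\sqrt K$ in place of $\Theta$ on the right of (12). Its off-diagonal entries are $O(\alpha/K)$.

Under (6), Lemmas 6 and 7 give the three terms of $n_\star$. If a floor is zero, the corresponding $k_i$ is $O(1)$, and a diagonal family from the proof of Theorem 2 gives that term.

**Decomposition into bands.** For the upper bound, define the smooth threshold
$$F_t(x)=\int_0^x\min\{1,(|u|/t-1)_+\}\,du,$$
applied entrywise to matrices. It vanishes on $[-t,t]$, and $|F_t(x)-x|\le3t/2$.

Choose $t_0$ with $kt_0^{1-q}=(1-q)\alpha/16$, so that $t_0\asymp\alpha/k_1$. Let $t_j=2^jt_0$, and let $J$ be the least index with $t_J\ge\alpha/\sqrt{k_2}$. Then $1\le J=O(\Gamma)$, $kt_0^{-q}\asymp k_1$ and $kt_J^{-q}\asymp k_2$. Put
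$$K_j=\min\{d,\lfloor k(t_j/4)^{-q}\rfloor\},\qquad f_j=F_{t_j}-F_{t_{j+1}}.$$
Thus $F_{t_0}=F_{t_J}+\sum_{j<J}f_j$. Both $f_j$ and $f_j'$ vanish on $[-t_j,t_j]$. Moreover $|f_j|\le2t_j$, $|f_j'|\le1$, and $f_j'$ is $1/t_j$-Lipschitz.

**The mechanism.** We estimate $F_{t_J}(S)$ by $\mathrm{Release}(F_{t_J}(S),K_J)$. We estimate each $f_j(S)$ by $\mathrm{Refine}(2K_jt_j,\lambda)$ with $\lambda=\alpha/(128J)$, using the oracle defined below. The output is the sum of these estimates. Let $N=O(\Gamma^4)$ be the scheduled number of oracle calls, and put
$$\varepsilon_0=\frac{\varepsilon}{4N+2},\qquad\kappa=\lceil20\Gamma/\varepsilon_0\rceil.$$

To *test* a statistic $h$, draw a Laplace variable $\zeta$ of scale $1/\varepsilon_0$. Abort with output 0 unless $h+\mathrm{Clip}_{\kappa/2}(\zeta)\le\kappa/2$. The test always passes when $h\le0$ and always aborts when $h>\kappa$. Clipping changes $\zeta$ with probability at most $\delta_0$. So the outcomes for two values of $h$ that differ by at most 1 are $(\varepsilon_0,4\delta_0)$-close.

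Before anything else, the mechanism tests
$$h_0(D)=\max_{0\le j\le J}\frac{g_{K_j}(S)-t_j/2}{\Delta},$$
which has sensitivity 1.

To define the oracle for band $j$, drop the index $j$, and let $m$ be the parameter of the corresponding run of Algorithm 2. A call $(V,\nu)$ aborts if $\|V\|_F^2>2md$. Otherwise, with $\circ$ denoting the entrywise product, put
$$\mathcal D_S(y)=(f'(S)\circ yy^\top)V,\qquad\gamma=\frac{2KR^2\Delta\sqrt{2md}}t,$$
$$r_0=9R\sqrt{\Gamma Kmd}+\gamma,\qquad r=r_0+(\kappa+2)\gamma .$$
Let $h_V(D)$ be the largest integer $u\ge0$ such that at least $u$ records satisfy $\|\mathcal D_S(Y_a)\|_F>r_0+u\gamma$. The oracle tests $h_V$. It then returns $\Phi(D)+\nu G$, where
$$\Phi(D)=f(S)V-\frac1n\sum_a\Psi(\mathcal D_S(Y_a)),\qquad\Psi=\mathrm{id}-\Pi_r .$$
The sum removes the excess first-order influence of each record. The map $\Psi$ is 1-Lipschitz and vanishes on the ball of radius $r$.

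Call a pair $D\sim D'$ *admissible* if $h_0\le\kappa+1$ on both datasets. Since $n_\star\ge k_1/(\alpha\varepsilon)$, our sample size ensures $(\kappa+1)\Delta\le t_0/2$. For an admissible pair, each row of $S$ and of $S'$ therefore has at most $K_j$ entries exceeding $t_j$ in magnitude.

**Lemma 8 (Sensitivity of the corrected product).** For an admissible pair and $\|V\|_F^2\le2md$:

(a) $\|\mathcal D_S(y)-\mathcal D_{S'}(y)\|_F\le\gamma$ whenever $\|y\|_\infty\le R$.

(b) $|h_V(D)-h_V(D')|\le1$.

(c) If $h_V(D)\le\kappa$, then $\|\Phi(D)-\Phi(D')\|_F\le3r/n$.

*Proof.* The matrix $(f'(S)-f'(S'))\circ yy^\top$ is $2K$-sparse, with entries at most $R^2\Delta/t$. This gives (a).

Suppose $u$ records of $D$ exceed the level $r_0+u\gamma$. At least $u-1$ of them belong to $D'$, and by (a) they exceed $r_0+(u-1)\gamma$ there. By symmetry, (b) follows.

For (c), let $y$ be the clipped record that is replaced by $y'$. The Taylor remainder $f(S')-f(S)-f'(S)\circ(S'-S)$ is $2K$-sparse, with entries at most $\Delta^2/(2t)$. Hence
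$$n\big(f(S')-f(S)\big)V=\mathcal D_S(y')-\mathcal D_S(y)+E,\qquad\|E\|_F\le\gamma.$$
Consequently,
$$\begin{aligned}n(\Phi(D')-\Phi(D))={}&\Pi_r\mathcal D_S(y')-\Pi_r\mathcal D_S(y)+E+\big[\Psi\mathcal D_S(y')-\Psi\mathcal D_{S'}(y')\big]\\&+\sum_{a\ \rm shared}\big[\Psi\mathcal D_S(Y_a)-\Psi\mathcal D_{S'}(Y_a)\big].\end{aligned}$$
Each bracket has norm at most $\gamma$. Since $h_V(D)\le\kappa$, all but at most $\kappa$ records satisfy $\|\mathcal D_S(Y_a)\|_F\le r-\gamma$, and their brackets vanish by (a). The total is at most $2r+(\kappa+2)\gamma\le3r$. ∎

**Privacy.** We have $K=O(kt^{-q})$. Since $kt^{1-q}\ge kt_0^{1-q}\asymp\alpha$, we also have $\sqrt m=\widetilde O(kt^{1-q}/\alpha)$. Therefore
$$r=\widetilde O\Big(\frac{\sqrt d\,k^{3/2}t^{1-3q/2}}\alpha+\frac{\sqrt d\,(kt^{-q})^2}{n\alpha\varepsilon}\Big).$$
The first term is monotone in $t$. It is $O(\sqrt{k_1d})$ at $t_0$ and $O(k_2\sqrt d)$ at $t_J$. The second term is $O(k_1^{3/2})$ because $n\alpha\varepsilon\ge\sqrt{k_1d}$. The assumption $k_1\le\sqrt d$ gives $k_1^{3/2}\le\sqrt{k_1d}$.

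Hence $r=\widetilde O(n_\star\alpha\varepsilon)$. Every call has $\nu\ge16\lambda/\sqrt p$. For $n\ge C_q\Gamma^Cn_\star$, it follows that
$$\frac{3r}{n\nu}\le\frac{\varepsilon_0}{5\sqrt\Gamma}. \tag{13}$$

Fix $D\sim D'$. If $h_0>\kappa$ on both datasets, both runs abort at once. Otherwise the pair is admissible, and Lemma 4 applies to $F_{t_J}(S)$ and $F_{t_J}(S')$.

Now consider an oracle call with a common history. If $\|V\|_F^2>2md$, or if $h_V>\kappa$ on both datasets, both runs abort. Otherwise Lemma 8, (13) and Fact 2 show that the test and the answer together are $(2\varepsilon_0,5\delta_0)$-close. By composition, the transcript is $(\varepsilon,(5N+6)\delta_0)$-DP, and $(5N+6)\delta_0\le\delta$.

**Accuracy.** By Fact 1(a), with probability at least $1-\beta/2$, nothing is clipped and $\|S-\Sigma\|_{\max}\le t_0/4$. Work on this event. Since $g_{K_j}(\Sigma)\le t_j/4$, we have $h_0(D)\le0$, and the first test passes.

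Distinguishing whether $|\Sigma_{il}|\le t_0/2$ shows that $|F_{t_0}(S_{il})-\Sigma_{il}|\le4\min\{|\Sigma_{il}|,t_0\}$. Hence
$$\|F_{t_0}(S)-\Sigma\|_{\rm row}\le4\int_0^{t_0}ku^{-q}\,du=\alpha/4 .$$
By Lemma 1, the release of $F_{t_J}(S)$ has error at most $\alpha/4$. By Lemma 2 with $E=0$, ideal runs with exact oracles for the $f_j(S)$ have total error at most $32J\lambda=\alpha/4$, and their queries satisfy $\|V\|_F^2\le2md$. These statements fail with negligible probability.

It remains to couple the real and ideal runs. Let $S^a$ be the clipped covariance of $D^a$, the dataset with $X_a$ replaced by 0. For a real query $V$, let $U$ be the horizontal concatenation of the matrices $\operatorname{diag}(f'(S^a)_{i\cdot})V$ for $i=1,\dots,d$. This matrix depends only on the transcript and the other records. By Lemma 3, except with negligible probability, $\|U^\top X_a\|^2\le40\Gamma\|U\|_F^2$ for all records and calls.

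The pair $D\sim D^a$ is admissible, so $f'(S^a)$ is $K$-sparse and $\|U\|_F^2\le K\|V\|_F^2$. Row $i$ of $\mathcal D_{S^a}(Y_a)$ equals $X_{ai}\,X_a^\top\operatorname{diag}(f'(S^a)_{i\cdot})V$. As long as the two runs agree, it follows that
$$\|\mathcal D_{S^a}(Y_a)\|_F^2\le R^2\|U^\top X_a\|^2\le80R^2\Gamma Kmd .$$
Lemma 8(a) then gives $\|\mathcal D_S(Y_a)\|_F\le r_0$ for all $a$. So $h_V(D)=0$, the test passes, and $\Phi(D)=f(S)V$. By induction the two runs coincide, and the total error is at most $3\alpha/4$ with probability at least $1-\beta$. Every step takes polynomial time. ∎
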